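# Sharpness of the summability condition and Hilbert renormings for linear asymptotically k-strict pseudo-contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the condition $\sum(k_n-1)<\infty$ can be weakened in the Mann-type scheme of Kumam, Petrot and Wangkeeree [J. Comput. Appl. Math. 233 (2010) 2013–2026]. For nonincreasing $\{k_n\}$ it cannot be weakened at all, even for linear data. Whenever the series diverges, we construct in $\ell^2$ a linear asymptotically nonexpansive mapping with these constants, a linear equilibrium problem and admissible resolvent parameters for which the common solution is unique but the iterates are generically unbounded. For the mapping alone, we find a dividing line on the logarithmic scale. A bounded linear asymptotically $k$-strict pseudo-contraction, $0\le k\le1$, is nonexpansive for an equivalent Hilbert norm if $k_n-1$ is summable or is $O((\log n)^{-p})$ with $p>8$ ($p>2$ if $k=0$). A weighted Foguel operator shows that this fails for $p=1/2$.

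*MSC:* 47H09, 47H10, 47A65

*Keywords:* Asymptotically $k$-strict pseudo-contraction; Equilibrium problem; Counterexample; Similarity to a contraction; Parallel sum

## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set and $\phi:C\times C\to\mathbb R$ a bifunction. The equilibrium problem [1] asks for a point $x\in C$ with $\phi(x,y)\ge0$ for all $y\in C$. We write $EP(\phi)$ for its solution set and $F(T)$ for the fixed point set of a mapping $T$.

Following Qihou [2], we call $T:C\to C$ an *asymptotically $k$-strict pseudo-contraction*, $0\le k<1$, if there are constants $k_n\ge1$ with $k_n\to1$ and

$$\|T^nx-T^ny\|^2\le k_n^2\|x-y\|^2+k\|(I-T^n)x-(I-T^n)y\|^2\tag{1.1}$$

for all $x,y\in C$ and $n\ge1$. The case $k=0$ gives the asymptotically nonexpansive mappings of Goebel and Kirk [3]. In Section 4 we also admit $k=1$.

Schu [4] approximated fixed points by a Mann iteration built from the powers $T^n$. Kim and Xu [5] extended this method to the class (1.1), and Qin, Cho, Kang and Shang [6] to finite families. Kumam, Petrot and Wangkeeree [7] added an equilibrium step. For one mapping their scheme reads

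$$\begin{cases}\phi(u_{n-1},y)+\dfrac1{r_{n-1}}\langle y-u_{n-1},u_{n-1}-x_{n-1}\rangle\ge0,&\forall y\in C,\\[1mm] x_n=\alpha_{n-1}u_{n-1}+(1-\alpha_{n-1})T^nu_{n-1},&n\ge1,\end{cases}\tag{1.2}$$

and their result is as follows.

**Theorem 1.1** (Kumam, Petrot and Wangkeeree [7, Theorems 3.1 and 4.1]). *Let $\phi$ satisfy conditions (A1)–(A4) of Section 2, and let $T$ satisfy (1.1) with $k<1$ and $\sum(k_n-1)<\infty$. Suppose that $F:=F(T)\cap EP(\phi)\neq\emptyset$, $\{\alpha_n\}\subset[\alpha,\beta]\subset(k,1)$ and $\inf r_n>0$. Then the sequence $\{x_n\}$ of (1.2) converges weakly to a point of $F$. The convergence is strong if and only if $\liminf d(x_n,F)=0$.*

The two hybrid projection theorems of [7] need no summability, so one may hope to relax it here. One may also ask how far such a condition allows $T$ to be from a nonexpansive mapping. The information used in [7] is that $T$ is uniformly Lipschitzian. For linear $T$ this means power boundedness, which by Foguel's example [8] does not make $T$ nonexpansive for an equivalent Hilbert norm, that is, similar to a contraction. A classical positive result is the following.

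**Theorem 1.2** (Sz.-Nagy and Foiaş [9]). *A bounded linear operator $T$ on a complex Hilbert space with $|\langle T^nx,x\rangle|\le\|x\|^2$ for all $x$ and $n$ is similar to a contraction. More generally, so is every operator with a unitary $\rho$-dilation.*

Holbrook [10] and Badea [11] obtained similarity when the powers of $T$ are quadratically close to those of a contraction. Recently, Chalmoukis, Tsikalas and Yakubovich [12] studied operators whose Kreiss constant tends to $1$ at the unit circle. They proved similarity under additional spectral restrictions and gave counterexamples.

In this paper, we treat both questions for linear mappings. In Section 3 we show that Theorem 1.1 fails in $\ell^2$, with suitable $r_n$, for *every* nonincreasing $\{k_n\}$ with $\sum(k_n-1)=\infty$. In Section 4 we prove that every bounded linear mapping of $H$ admitted by Theorem 1.1 is similar to a contraction. For this conclusion $k_n-1=O((\log n)^{-p})$ with $p>8$ is already enough, and no spectral assumption or comparison operator is needed. To our knowledge this is new even for $k=0$, and even for $k>0$ with $k_n\equiv1$. In Section 5 we show that the rate $(\log n)^{-1/2}$ is not enough. We do not determine the critical power of the logarithm.

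## 2. Preliminaries

The usual assumptions on $\phi$ are: (A1) $\phi(x,x)=0$; (A2) $\phi(x,y)+\phi(y,x)\le0$; (A3) $\phi(\cdot,y)$ is upper hemicontinuous; (A4) $\phi(x,\cdot)$ is convex and lower semicontinuous.

Let $C=H$, and let $A$ be bounded, linear and monotone. Then $\phi_A(x,y)=\langle Ax,y-x\rangle$ satisfies (A1)–(A4), and $EP(\phi_A)=\ker A$. For linear $T$, scheme (1.2) becomes $x_n=G_n\cdots G_1x_0$, where

$$G_n=B_n(I+r_{n-1}A)^{-1},\qquad B_n=\alpha_{n-1}I+(1-\alpha_{n-1})T^n.\tag{2.1}$$

**Lemma 2.1.** *Let $\{\varepsilon_n\}\subset(0,1]$ be nonincreasing, $m\in\mathbb N$ and $0<2\gamma\le\varepsilon_m$. Put $c_\gamma=\sqrt{\gamma(1+\gamma)}$ and*

$$Q_\gamma=\begin{pmatrix}1+\gamma&-c_\gamma\\ c_\gamma&-\gamma\end{pmatrix},\qquad R(\gamma,m)=(1+2\gamma)^{-1/m}Q_\gamma .$$

*Then $R(\gamma,m)^n=(1+2\gamma)^{-n/m}Q_\gamma$. This matrix has norm at most $1+\varepsilon_n$ and tends to $0$ as $n\to\infty$. Its upper left entry is positive, and is at least $1+\gamma/3$ when $n\le m/4$.*

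**Proof.** The matrix $Q_\gamma$ has trace $1$ and determinant $0$. So it is an idempotent of rank one, and its norm equals its Frobenius norm $1+2\gamma$. The norm $(1+2\gamma)^{1-n/m}$ of the $n$th power is at most $1+\varepsilon_m\le1+\varepsilon_n$ for $n\le m$, and at most $1$ afterwards. For $n\le m/4$ the upper left entry is at least $(1+\gamma)^{1-2n/m}\ge\sqrt{1+\gamma}\ge1+\gamma/3$. □

For a polynomial $f(z)=\sum f_nz^n$ with square matrix coefficients, put $f(T)=\sum f_n\otimes T^n$ and $\|f\|_\infty=\max_{|z|=1}\|f(z)\|$. Let $K(T)$ be the supremum of $\|f(T)\|$ over all such $f$, of all sizes, with $\|f\|_\infty\le1$. The next two lemmas concern complex spaces.

**Lemma 2.2** (Sz.-Nagy; see [13, Chapter 1]). *If $\|T\|\le1$, there is a unitary $U$ on a Hilbert space $\mathcal K\supset H$ with $T^n=P_HU^n|_H$ for all $n\ge0$. In particular, $K(T)\le1$.*

**Lemma 2.3** (Paulsen [13, Chapter 9]). *If $K(T)<\infty$, there is a Hilbert norm $|\cdot|$ on $H$ with $\|x\|\le|x|\le K(T)\|x\|$ and $|Tx|\le|x|$ for all $x$.*

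We write $M[x]$ for the quadratic form of a self-adjoint operator $M$, and $\|\cdot\|_1$ for the trace norm.

**Lemma 2.4** (Anderson and Trapp [14]). *For bounded positive operators $M$ and $E$ there is a positive operator $M:E$, their parallel sum, such that $(M:E)[x]=\inf_{y+z=x}(M[y]+E[z])$.*

By this formula, $M:E\le M$ and $M:E\le E$. The parallel sum is also monotone, homogeneous and superadditive in the pair $(M,E)$, and it commutes with unitary conjugation. For a unitary $U$ put

$$\Phi Z=UZU^*,\qquad \partial=\Phi-I,\qquad \Delta=\Phi-2I+\Phi^{-1}=\Phi^{-1}\partial^2 .$$

**Lemma 2.5.** *Let $M,M',E,E',e$ be positive trace class operators and $\lambda,\tau>0$.*

(i) *If $\pm(M'-M)\le e$ and $E'\ge E+(\lambda+1)e$, then $M'-(M':E')\le M-(M:E)+e/\lambda$.*

(ii) *If $\Delta M\le2\tau E$ and $\Delta E\le2\tau E$, then $\|\Delta(M:E)\|_1\le20\tau\operatorname{tr}E$.*

**Proof.** (i) Lemma 2.4 gives

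$$(M-(M:E))[x]=\sup_z\{2\operatorname{Re}\langle Mx,z\rangle-M[z]-E[z]\}.$$

Put $d=M'-M$. Passing from $(M,E)$ to $(M',E')$ increases the expression in braces by at most $2\operatorname{Re}\langle dx,z\rangle-\lambda e[z]$. This is at most $e[x]/\lambda$, because with $x'=x/\sqrt\lambda$ and $z'=\sqrt\lambda z$ we have

$$4\operatorname{Re}\langle dx,z\rangle=d[x'+z']-d[x'-z']\le2e[x']+2e[z'].$$

(ii) If $y+z=x$, then $E[y]\le2E[x]+2E[z]$. Hence

$$(M+\tau E):(E+\tau E)\le(1+3\tau)(M:E)+2\tau E\le (M:E)+5\tau E.$$

By superadditivity and monotonicity,

$$(\Phi+\Phi^{-1})(M:E)\le(2M+\Delta M):(2E+\Delta E)\le2(M:E)+10\tau E.$$

Thus $10\tau E-\Delta(M:E)$ is positive. Its trace is $10\tau\operatorname{tr}E$, since $\Delta(M:E)$ has trace zero. The triangle inequality finishes the proof. □

## 3. Divergence theorems

Throughout this section $\varepsilon_n=\min\{k_n-1,1\}$.

**Theorem 3.1.** *Let $\{k_n\}$ be nonincreasing with $k_n\to1$ and $\sum(k_n-1)=\infty$, and let $\{\alpha_n\}\subset[0,\beta]$ with $\beta<1$. Then there are bounded linear operators $T,A$ on $H=\ell^2$ and parameters $r_n\ge1$ such that:*

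(1) *$\|T^n\|\le k_n$ for all $n$, $A$ is monotone, and $F(T)\cap EP(\phi_A)=\{0\}$;*

(2) *for all $x_0$ in a dense $G_\delta$ subset of $H$, the sequence (1.2) with $\phi=\phi_A$ satisfies*
$$\liminf_{n\to\infty}\|x_n\|=0,\qquad\limsup_{n\to\infty}\|x_n\|=\infty.$$

**Proof.** A matrix $R(\gamma,m)$ is guaranteed to amplify the first coordinate until time $m/4$. We use the resolvent to carry the iterate from one such matrix to the next, so that at time $n$ it meets those with $m$ comparable to $n$. There are three steps. In the first two, an integer $a\ge1$, numbers $r_0,\dots,r_{a-1}\ge1$ and a target $\Lambda\ge1$ are given.

*Step 1. We define one block.* It depends on $\gamma\in(0,1/2]$, integers $b>a$ and $w\ge1$, and $\delta\in(0,1]$, to be chosen in this order. On $\ell^2(\mathbb Z)\oplus\ell^2(\mathbb Z)$, let $T$ act on the pair of $i$th coordinates as $R(\gamma_i,m_i)$, where

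$$m_i=\lceil \exp(i/w)\rceil,\qquad\gamma_i=\min\{\gamma,\varepsilon_{m_i}/2\}.$$

Let $V$ be the right shift on $\ell^2(\mathbb Z)$, and put

$$A=\big(\delta(I-V)+\delta^2I\big)\oplus I,\qquad s_n=w\log\frac n{n-1},\qquad r_{n-1}=\frac{s_n}\delta\quad(a<n\le b).$$

Then $\|A\|\le3$ and $\langle Ax,x\rangle\ge\delta^2\|x\|^2$. As $\delta\to0$, the operators (2.1) converge in norm to

$$G_n^0=\begin{cases}B_n\big(I\oplus(1+r_{n-1})^{-1}I\big),&n\le a,\\ B_n(J_n\oplus0),&a<n\le b,\end{cases}\qquad J_n=\big(I+s_n(I-V)\big)^{-1}.$$

Let $P$ be the projection onto the first summand. For each $n$ we have $\|T^n-P\|\to0$ as $\gamma\to0$, uniformly in $w$. We can therefore fix $\gamma$ so that, for every $w$, the compression of $G_a^0\cdots G_1^0$ to the first summand is within $1/2$ of the identity. Writing $D_n$ for the compression of $B_n$, we obtain

$$\|G_b^0\cdots G_1^0\|\ge\tfrac12\|\Pi\|,\qquad\Pi=D_bJ_b\cdots D_{a+1}J_{a+1}.\tag{3.1}$$

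*Step 2. We claim that $b,w,\delta$ can be chosen with $\|G_b\cdots G_1\|\ge\Lambda$ and $r_a,\dots,r_{b-1}\ge\Lambda$.* By monotonicity, $\sum_n\varepsilon_{1100n}=\infty$. Choose $b$ with

$$g:=\prod_{n=a+1}^b\Big(1+\frac{1-\beta}3\min\{\gamma,\varepsilon_{1100n}/2\}\Big)>10\Lambda,$$

and then an integer $w\ge3\log b$. The operator

$$J_n=\frac1{1+s_n}\sum_{l\ge0}\Big(\frac{s_n}{1+s_n}\Big)^lV^l$$

is convolution with the geometric law of mean $s_n$ and variance $s_n+s_n^2$. Let $\xi_n$, $a<n\le b$, be the partial sums of independent variables with these laws. Each $D_n$ is diagonal, with positive entries $D_n(i)$. For the unit vectors $e_i$ we thus have

$$\Pi e_i=\mathbb E\Big[\prod_{n=a+1}^bD_n(i+\xi_n)\;e_{i+\xi_b}\Big].\tag{3.2}$$

Now $\mathbb E\xi_n=w\log(n/a)$ and $\operatorname{Var}\xi_b\le w\log b+\pi^2w^2/6\le2w^2$. By Kolmogorov's maximal inequality, the event

$$\Omega=\{|\xi_n-w\log(n/a)|<2w\ \text{ for all } a<n\le b\}$$

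has probability at least $1/2$.

Let $v$ be the sum of the $w$ vectors $e_i$ with $4\le i/w-\log a<5$. For these $i$, on $\Omega$,

$$2<(i+\xi_n)/w-\log n<7,\qquad\text{so that}\qquad4n\le m_{i+\xi_n}\le1100n.$$

By Lemma 2.1, the product in (3.2) is then at least $g$. Hence $\Pi v$ is nonnegative, and its coordinates on a set of at most $5w$ indices add up to at least $gw/2$. The Cauchy–Schwarz inequality gives

$$\|\Pi v\|\ge\frac{gw}{2\sqrt{5w}}\ge\frac g5\|v\|.$$

By (3.1), $\|G_b^0\cdots G_1^0\|>\Lambda$, and every sufficiently small $\delta$ proves the claim.

*Step 3. We assemble the blocks.* Start with $a=1$ and $r_0=1$. Apply Steps 1 and 2 with $\Lambda=1,2,\dots$, taking each $b$ as the next $a$. This defines all $r_n$, and $r_n\to\infty$. Let $T$ and $A$ be the orthogonal sums of the blocks. Lemma 2.1 gives (1).

Since $\sup_n\|G_n\cdots G_1\|=\infty$, the Banach–Steinhaus theorem shows that $\limsup\|x_n\|=\infty$ on a dense $G_\delta$ set of starting points. On a fixed block we have $\|G_n\|\le2/(1+r_{n-1}\delta^2)\to0$. So $x_n\to0$ whenever $x_0$ is supported on finitely many blocks. The $G_\delta$ set $\{x_0:\liminf\|x_n\|=0\}$ is therefore dense too, and Baire's theorem gives (2). □

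For slightly slower rates, the resolvent parameters may also be prescribed.

**Theorem 3.2.** *Let $\{k_n\}$ and $\{\alpha_n\}$ be as in Theorem 3.1, and suppose that $\sup_nn(k_n-1)=\infty$. For every $\{r_n\}$ with $\inf r_n>0$ there are bounded linear $T,A$ on $\ell^2$ satisfying (1) such that the sequence (1.2) is unbounded for a dense $G_\delta$ set of starting points.*

**Proof.** Take $T=\bigoplus_mR(\varepsilon_m/2,m)$ and $A=\bigoplus_m\operatorname{diag}(0,\lambda)$, where $\lambda\inf r_n\ge23$. Work in the $m$th block, with $\gamma=\varepsilon_m/2$ and $n\le m/4$. Suppose that $u_{n-1}=(u',u'')$ has $u'>0$ and $|u''|\le c_\gamma u'/12$. By Lemma 2.1 and $c_\gamma^2\le2\gamma$, the vector $x_n=(x',x'')$ satisfies

$$x'\ge\big(1+(1-\beta)\gamma/6\big)u',\qquad|x''|\le2c_\gamma u'\le2c_\gamma x'.$$

The resolvent fixes $x'$ and divides $x''$ by at least $24$, so $u_n$ satisfies the same hypothesis. Starting from $(1,0)$, we get

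$$\|G_{\lfloor m/4\rfloor}\cdots G_1\|\ge\big(1+(1-\beta)\varepsilon_m/12\big)^{\lfloor m/4\rfloor}.$$

This is unbounded in $m$, and the Banach–Steinhaus theorem applies. □

**Remark 3.3.** Among nonincreasing sequences, summability is thus the exact condition on $\{k_n\}$ for each of the two conclusions of Theorem 1.1. The equilibrium step is responsible for the failure. Indeed, let $Q$ be the orthogonal sum of the idempotents $Q_\gamma$ occurring in $T$. Then $T$ is nonexpansive for the equivalent Hilbert norm $(\|Qx\|^2+\|x-Qx\|^2)^{1/2}$, so for $\phi=0$ Theorem 1.1 applies in that norm. We leave open the case of prescribed $r_n$ and bounded $n(k_n-1)$.

## 4. A renorming theorem

We now show that a norm as in Remark 3.3 exists for every linear mapping satisfying (1.1), far beyond the summable range.

**Theorem 4.1.** *Let $T$ be a bounded linear operator on a real or complex Hilbert space $H$ which satisfies (1.1) for some $k\in[0,1]$. Suppose that*

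$$k_n-1\le\sigma_n+c_0(\log(n+1))^{-p},\qquad \sigma_n\ge0,\quad\sum_n\sigma_n<\infty,\quad c_0\ge 0,\tag{4.1}$$

*where either $p>8$, or $k=0$ and $p>2$. Then $T$ is nonexpansive for an equivalent Hilbert norm on $H$.*

**Proof.** Complexification preserves (1.1), and a Hilbert norm on the complexification restricts to one on $H$. So we assume that $H$ is complex. The numbers $\eta_n=(k_n^2-1)/2$ obey (4.1) up to a constant factor, and (1.1) gives

$$\operatorname{Re}\langle T^nx,x\rangle\le(1+\eta_n)\|x\|^2,\qquad\text{and if }k=0,\quad\|T^nx\|^2\le(1+2\eta_n)\|x\|^2.\tag{4.2}$$

Only (4.2) will be used. The symbol $\lesssim$ hides constants that depend only on the data in (4.1).

A spectral value $z$ of maximal modulus is an approximate eigenvalue. Hence $\operatorname{Re}z^n$ is bounded above, which forces $|z|\le1$. For $0<r<1$ the operator $rT$ again satisfies (4.2), and $K(T)\le\sup_{r<1}K(rT)$. By Lemma 2.3, it therefore suffices to prove $K(T)\lesssim1$ when $T$ has spectral radius less than $1$. We assume this from now on, so that $K:=K(T)\le\sum_{n\ge0}\|T^n\|<\infty$. The proof has five steps.

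*Step 1. We claim that $\|T^n\|\le L:=2c+4$ for all $n$, where $c=\sup(1+\eta_n)$.* Let $S$ be a power of $T$ of maximal norm $\mu$. We may assume $\mu>2$. Take a unit vector $x$ with $m=\|Sx\|$ close to $\mu$, and put $y=Sx/m$ and $z=x+y$. Then $\|Sy\|\le\mu/m$, so $\mu\|z\|\ge\|Sz\|\ge m-\mu/m$. Also

$$c\|z\|^2\ge\operatorname{Re}\langle Sz,z\rangle\ge\frac m2\|z\|^2-\frac\mu m\|z\|.$$

Thus $m/2\le c+\mu^2/(m^2-\mu)$. Letting $m\to\mu$ gives $\mu/2\le c+2$.

We next pass to a dilation. Let $|\cdot|$ be the norm of Lemma 2.3. Let $U$ on $\mathcal K$ be a unitary dilation of $T$ on $(H,|\cdot|)$, and write $|\cdot|$ and $(\cdot,\cdot)$ for the norm and inner product of $\mathcal K$. Let $\mathcal K_+$ be the closed span of the spaces $U^nH$, $n\ge0$, so that $P_HU=TP_H$ on $\mathcal K_+$. We record the original inner product in the operator $W$ defined by

$$(Wy,z)=\langle P_Hy,P_Hz\rangle .$$

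Then $0\le W\le I$, and by (4.2),

$$\operatorname{Re}(WU^ny,y)\le W[y]+\eta_n|y|^2,\qquad y\in\mathcal K_+.\tag{4.3}$$

Let $\mathcal P$ be the cone of positive trace class operators on $\mathcal K$ with range in $\mathcal K_+$. It is invariant under $\Phi$, and it contains every positive operator dominated by one of its members. Put

$$a(Z)=\operatorname{tr}(W\,\partial Z),\qquad s=\begin{cases}p/2,&k=0,\\ p/8,&k>0.\end{cases}$$

Note that $s>1$.

*Step 2. We claim that there is $j_*$, depending only on the data in (4.1), such that*

$$a(Y)\lesssim j^{-s}\big(2^{-j}\operatorname{tr}Y+2^j\|\Delta Y\|_1\big),\qquad Y\in\mathcal P,\ j\ge j_*.\tag{4.4}$$

Write $N=2^j$ and $\kappa=j^s$. If $Y'$ is a convex combination of $Y,\Phi Y,\dots,\Phi^\ell Y$, then $|a(Y)-a(Y')|\le\ell\|\Delta Y\|_1$. So it suffices to find such a combination with

$$\ell\lesssim N/\kappa,\qquad a(Y')\lesssim\frac{\operatorname{tr}Y}{\kappa N}.\tag{4.5}$$

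Suppose first that $k=0$, and let $R=\lceil N/\kappa\rceil$. By (4.1), some $\ell\in[R,2R]$ has $\eta_\ell\lesssim 1/R+j^{-p}\lesssim\kappa^{-2}$. For $Y'=\ell^{-1}\sum_{m<\ell}\Phi^mY$, the second inequality in (4.2) gives

$$a(Y')=\ell^{-1}\operatorname{tr}\big(W(\Phi^\ell Y-Y)\big)\le2\eta_\ell\,\ell^{-1}\operatorname{tr}Y,$$

and (4.5) follows.

Now let $k>0$, and put $\ell=\lceil N/\kappa\rceil$, $Q=\lceil\kappa^4\rceil$ and $R=\lceil N/\kappa^7\rceil$. Since $\sum_{n=R}^{2R}\sum_{q=1}^Q\sigma_{qn}\le Q\sum_n\sigma_n$, there is $n_0\in[R,2R]$ with

$$\eta_{qn_0}\lesssim Q/R+j^{-p}\lesssim\kappa^{-8},\qquad1\le q\le Q.\tag{4.6}$$

Fix a nonzero real smooth function $\chi$ with compact support in $(0,1)$. Let $w_m$ be proportional to $\chi(m/\ell)$, with $\sum w_m^2=1$, and take $Y'=\sum w_m^2\Phi^mY$. By linearity and the spectral theorem, we may assume that $Y=x\otimes x$ with $x\in\mathcal K_+$ and $|x|=1$. For $\zeta$ on the unit circle put

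$$S=\zeta^{-1}U,\qquad y=\sum_mw_mS^mx,\qquad u=(S-I)y,\qquad v=(S-I)^2y.$$

Integrating in $\zeta$ with respect to normalized arc length, Parseval's identity gives

$$\int|y|^2=1,\qquad\int|u|^2\lesssim\ell^{-2},\qquad\int|v|^2\lesssim\ell^{-4},$$

$$a(Y')=\int\big(W[Sy]-W[y]\big)\le\int\big(2\operatorname{Re}(Wu,y)+|u|^2\big).$$

For every $n$ we have $|S^ny-y-nu|\le n^2|v|$. Inserting $U^ny=\zeta^nS^ny$ in (4.3), we get

$$\operatorname{Re}(Wu,y)\le\frac{\eta_n+\frac12|1-\zeta^n|^2}n|y|^2+|1-\zeta^n|\,|u|\,|y|+n|v|\,|y|.$$

By Dirichlet's approximation theorem, for each $\zeta$ there is $n=qn_0$ with $1\le q\le Q$ and $|1-\zeta^n|\le2\pi/Q$. Using this $n$ and (4.6), and then integrating, we obtain

$$a(Y')\lesssim\frac1{\kappa^8R}+\frac1{Q\ell}+\frac{QR}{\ell^2}+\frac1{\ell^2}\lesssim\frac1{\kappa N}.$$

This proves (4.5), and hence (4.4).

Fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. Then

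$$\mu_j(n)=\psi(n/2^j)-\psi((n-1)/2^j)$$

is a probability vector supported in $(2^j,2^{j+1}]$. For $f\in\ell^1(\mathbb Z)$ write $f*Z=\sum_nf(n)\Phi^nZ$.

*Step 3. We claim that for each $\theta\in(0,1)$ there is $j_0$, depending only on $\theta$ and the data in (4.1), such that*

$$a(\mu_{j_0}*Z)\le\theta\|\partial Z\|_1,\qquad Z\in\mathcal P.\tag{4.7}$$

We split $\mu_{j_0}*Z$, up to an error of small variation, into positive pieces to which Step 2 applies. There is one piece for each dyadic scale, as in a Whitney decomposition.

The case $\partial Z=0$ is trivial, so let $\|\partial Z\|_1=1$. Let $D\in\mathcal P$ be the absolute value of $\partial Z$. Put $\lambda=4/\theta$ and

$$c_j(n)=\psi(n/2^j)-\psi(n/2^{j+1}),\qquad h_j(n)=\frac8{1+(n/2^j)^2},$$

$$M_j=\mu_j*Z,\qquad e_j=c_j*D,\qquad E_j=(\lambda+1)\,h_j*D.$$

The sequence $c_j$ takes values in $[0,1]$ and is supported in $[2^j,2^{j+2}]$. Thus $M_j,e_j\in\mathcal P$, and $E_j\ge0$. Summation by parts gives $M_{j+1}-M_j=c_j*\partial Z$. Moreover, with $t=n/2^j$,

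$$h_{j+1}(n)-h_j(n)=\frac{24t^2}{(1+t^2)(4+t^2)},$$

which is nonnegative and is at least $1$ for $1\le t\le4$. Therefore

$$\pm(M_{j+1}-M_j)\le e_j,\qquad E_{j+1}\ge E_j+(\lambda+1)e_j.\tag{4.8}$$

Define

$$Z_j=M_j-(M_j:E_j),\qquad Y_j=Z_j-Z_{j+1}+e_j/\lambda.$$

Both $M_j:E_j$ and $Z_j$ lie between $0$ and $M_j$, so they belong to $\mathcal P$. By (4.8) and Lemma 2.5(i), $Y_j\ge0$, and hence $Y_j\in\mathcal P$. Since $\operatorname{tr}M_j=\operatorname{tr}Z$ for every $j$,

$$\operatorname{tr}(M_j:E_j)\le\operatorname{tr}E_j\lesssim\lambda2^j,\qquad\operatorname{tr}Y_j\le\operatorname{tr}E_{j+1}+\operatorname{tr}e_j\lesssim\lambda2^j.\tag{4.9}$$

We turn to the second differences. We have

$$\Delta M_j=\sum_n\big(\mu_j(n)-\mu_j(n+1)\big)\Phi^n\partial Z.$$

The coefficients are $O(4^{-j})$ and vanish outside $[2^j,2^{j+1}]$. Hence $\Delta M_j\lesssim4^{-j}E_j$ in the operator order, and $\|\Delta M_j\|_1\lesssim2^{-j}$. The second difference of $h_j$ is $O(4^{-j}h_j)$, so $\Delta E_j\lesssim4^{-j}E_j$. Smoothness of $\psi$ also gives $\|\Delta e_j\|_1\lesssim2^{-j}$. Lemma 2.5(ii) now yields

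$$\|\Delta(M_j:E_j)\|_1+\|\Delta Z_j\|_1+\|\Delta Y_j\|_1\lesssim\lambda2^{-j}.\tag{4.10}$$

By (4.4), (4.9) and (4.10), for $j\ge j_*$,

$$a(M_j:E_j)\lesssim\lambda j^{-s},\qquad a(Y_j)\lesssim\lambda j^{-s},\qquad a(Z_j)\lesssim j^{-s}(2^{-j}\operatorname{tr}Z+\lambda).\tag{4.11}$$

For $J>j_0\ge j_*$ we have the identity

$$M_{j_0}=(M_{j_0}:E_{j_0})+\sum_{j=j_0}^{J-1}Y_j+Z_J-\frac1\lambda\sum_{j=j_0}^{J-1}e_j.$$

The last sum equals $f*D$ with $f(n)=\psi(n/2^{j_0})-\psi(n/2^J)$. This sequence has total variation at most $2$, so $|a(f*D)|\le2$. Applying $a$, using (4.11) and letting $J\to\infty$, we get

$$a(M_{j_0})\le c_1\lambda\sum_{j\ge j_0}j^{-s}+\frac2\lambda,$$

where $c_1$ depends only on the data in (4.1). As $s>1$ and $2/\lambda=\theta/2$, a large $j_0$ gives (4.7).

*Step 4. Let $\overline W=\sum_n\mu_{j_0}(n)U^{*n}WU^n$. We claim that there is a positive operator $X$ on $\mathcal K_+$ with*

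$$X[Uy]\le X[y],\qquad\overline W[y]\le X[y]\le\overline W[y]+2\theta|y|^2,\qquad y\in\mathcal K_+.\tag{4.12}$$

On the real space of self-adjoint trace class operators on $\mathcal K_+$, consider the sublinear functional

$$q(\rho)=\theta\|\rho\|_1-\operatorname{tr}(\overline W\rho).$$

By (4.7), $q\ge0$ on the convex cone $\partial\mathcal P$. Hence $\rho\mapsto\inf_{Z\in\mathcal P}q(\rho+\partial Z)$ is finite and sublinear. By the Hahn–Banach theorem it dominates a linear functional, which is at most $q$ and is nonnegative on $\partial\mathcal P$.

Write this functional as $\rho\mapsto-\operatorname{tr}(X_0\rho)$, with $X_0$ self-adjoint on $\mathcal K_+$. Testing on $\pm y\otimes y$ gives $|X_0[y]-\overline W[y]|\le\theta|y|^2$. Testing on $\partial(y\otimes y)$ gives $X_0[Uy]\le X_0[y]$. Since $U$ is isometric, $X=X_0+\theta I$ satisfies (4.12).

*Step 5. We show that $K\lesssim1$.* Take $\theta=1/(128L^2)$ and $d=2^{j_0+1}$. For $y\in\mathcal K_+$, the number $\overline W[y]$ is an average of the numbers $\|T^nP_Hy\|^2$ with $n\le d$. So Step 1 and (4.12) give

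$$\|T^dP_Hy\|^2\le L^2X[y]\quad(y\in\mathcal K_+),\qquad X[x]\le(L^2+2\theta K^2)\|x\|^2\quad(x\in H).$$

By (4.12), $U$ induces a contraction on the Hilbert space associated with the form $X$. Apply Lemma 2.2 to this contraction. As $P_Hg(U)x=g(T)x$ for vectors $x$ with components in $H$, every matrix polynomial $g$ satisfies

$$\|T^dg(T)\|\le L(L^2+2\theta K^2)^{1/2}\|g\|_\infty\le(L^2+K/8)\|g\|_\infty.\tag{4.13}$$

Finally, let $\|f\|_\infty\le1$. Let $\tilde f$ be its de la Vallée Poussin mean, whose multiplier is $1$ on $[0,d]$ and decreases linearly to $0$ at $2d$. Then $\|\tilde f\|_\infty\le3$, so $f=\tilde f+z^dg$ with $\|g\|_\infty\le4$. The polynomial $\tilde f$ has at most $2d$ coefficients, each of norm at most $1$. By Step 1 and (4.13),

$$\|f(T)\|\le2dL+4L^2+K/2.$$

Taking the supremum over $f$ and using $K<\infty$, we obtain $K\le4dL+8L^2$. □

The case $k=1$, $k_n\equiv1$ shows that a one-sided bound suffices in the first assertion of Theorem 1.2.

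**Corollary 4.2.** *A bounded linear operator $T$ on a Hilbert space with $\operatorname{Re}\langle T^nx,x\rangle\le\|x\|^2$ for all $x$ and all $n\ge1$ is similar to a contraction.*

**Remark 4.3.** The one-sided hypothesis is strictly weaker. The matrix

$$T=\begin{pmatrix}-1/2&-1\\3/4&-1/2\end{pmatrix}$$

satisfies it, since $T^3=I$ and both $T$ and $T^2=-I-T$ have negative definite symmetric part. Its complex numerical range is a nondegenerate elliptical disc with foci $\exp(\pm2\pi i/3)$, and so is not contained in the closed unit disc.

**Remark 4.4.** Linearity cannot be dropped from Theorem 4.1. Let $0<k<1$, and on $\mathbb R$ put $Tx=x$ for $x\le0$ and $Tx=-\frac{1+k}{1-k}x$ for $x>0$. Then $T^2=T$ and $kI+(1-k)T$ is nonexpansive, so (1.1) holds with $k_n\equiv1$. But the Lipschitz constant of $T$ is $(1+k)/(1-k)$ in every norm.

## 5. A counterexample for slow logarithmic rates

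The following example is Foguel's operator [8], in the form given by Halmos [15], with weights inserted. The test by lacunary coefficients is Lebow's [16], and the polynomials are those of Fournier [17]. Related Foguel–Hankel examples appear in [12].

**Theorem 5.1.** *Let $\{k_n\}$ be nonincreasing with $k_n\to1$ and $\sum(k_n-1)^2/n=\infty$. Then there is a linear operator $T$ on $\ell^2$ with $\|T^n\|\le k_n$ for all $n$ which is not nonexpansive for any equivalent Hilbert norm.*

**Proof.** Put $\varepsilon_n=k_n-1$ and $n_j=2\cdot3^j+1$. Let $S$ be the unilateral shift with respect to an orthonormal basis $e_0,e_1,\dots$. Define $De_a=\varepsilon_{2a+1}e_a$ for $a\in\{3,9,27,\dots\}$, and $De_a=0$ otherwise. Put

$$T=\begin{pmatrix}S^*&D\\0&S\end{pmatrix},\qquad\text{so that}\qquad T^n=\begin{pmatrix}S^{*n}&D_n\\0&S^n\end{pmatrix},\quad D_n=\sum_{i=0}^{n-1}S^{*(n-1-i)}DS^i.$$

The $(l',l)$ entry of $D_n$ equals $\varepsilon_{2a+1}$ if $|l-l'|\le n-1$ and $l+l'+n-1=2a$ for some $a\in\{3,9,\dots\}$. All other entries vanish. For fixed $l$, such an $a$ lies between $(l+n-1)/2$ and $l+n-1$, so there is at most one. By symmetry, each row and each column has at most one nonzero entry. That entry is at most $\varepsilon_n$, because $2a+1\ge n$. Hence $\|T^n\|\le k_n$. Also, $\langle D_ne_0,e_0\rangle$ equals $\varepsilon_n$ for $n\in\{n_1,n_2,\dots\}$ and is zero otherwise.

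Given real numbers $b_1,\dots,b_J$ with $\sum b_j^2=1$, put $f_0=0$, $g_0=1$ and

$$f_j=f_{j-1}+b_jz^{n_j}g_{j-1},\qquad g_j=g_{j-1}-b_jz^{-n_j}f_{j-1}.$$

By induction, the exponents of $f_j$ lie in $[1,n_j]$, those of $g_j$ lie in $(-n_j,0]$, and $g_j$ has constant term $1$. Since $n_j\ge2n_{j-1}$, the coefficient of $z^{n_j}$ in $f_J$ is $b_j$. On the unit circle,

$$|f_J|^2+|g_J|^2=\prod_{j\le J}(1+b_j^2)\le3.$$

Choosing $b_j$ proportional to $\varepsilon_{n_j}$, we obtain

$$\|f_J(T)\|\ge\sum_{j\le J}b_j\varepsilon_{n_j}=\Big(\sum_{j\le J}\varepsilon_{n_j}^2\Big)^{1/2}.$$

By the condensation test, this tends to infinity with $J$. If $T$ were nonexpansive for an equivalent Hilbert norm, Lemma 2.2 applied to its complexification would keep $\|f_J(T)\|$ bounded. □

**Remark 5.2.** Theorem 5.1 applies to $k_n=1+(\log(n+1))^{-1/2}$. The infimum of the exponents $p$ for which Theorem 4.1 holds therefore lies in $[1/2,2]$ for $k=0$, and in $[1/2,8]$ for $0<k\le1$. Since $F(T)=\{0\}$ in this example, it is covered by the hybrid theorems [7, Theorems 4.3 and 5.1] with $\phi=0$. Thus those theorems reach linear mappings of $H$ that no equivalent Hilbert norm makes nonexpansive, whereas Theorem 1.1 reaches none.
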